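# Short Proofs for Best Arm Identification with Reward-Cost Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*—Qin, Gan, Liu, Wu, Jin and Fu studied how many pulls are needed to find, with probability $1-\delta$, the arm with the largest ratio of expected reward to expected cost. Their main result is an upper bound for successive elimination, paired with a lower bound of the same order $\log\frac1\delta$. We derive the upper bound from one algebraic identity and Hoeffding's inequality, without estimating any ratio. As printed, that bound is false when the gaps are extremely small. We prove it for the original algorithm on every instance once $\delta$ is small enough. For an amended algorithm we prove it for every $\delta$, with an absolute constant and an iterated-logarithm term. We prove the lower bound exactly as printed for $\delta\le\frac12$, including a term that the original argument leaves unproved.**

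## I. Introduction

In the bandit model of Qin *et al.* [1], each pull yields a random reward and a random cost, and arms are ranked by the ratio of the two means. Theorem 2 of [1] asserts that an elimination algorithm, SEUG, finds the best of $K$ arms with probability $1-\delta$ in $O(H_1\log\frac{4K}{\delta})$ pulls. Here $H_1$ is a sum of inverse squared gaps, which the algorithm does not know. Theorem 4 of [1] gives a lower bound of the same order in $\delta$.

The usual analysis of a ratio bounds numerators and denominators separately and then compares perturbed fractions. This can be avoided, because the elimination test depends on a single statistic that is a convex combination of two ordinary sample means.

Our contributions are the following. Theorems are numbered as in [1].

- We reduce the upper bound to one tail estimate (Lemma 1). A single one-sided event then gives both correctness and the number of pulls (Theorem 2).
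- We prove the lower bound (Theorem 4). The change of measure takes one application of Jensen's inequality. A separate lemma supplies the term for the best arm, which [1] includes without deriving it.
- We show that the printed upper bound needs qualification. For each $\delta<\frac12$ there are instances on which SEUG errs with probability above $\delta$, and no algorithm attains the printed bound with an absolute constant on all instances.

Section II discusses earlier work and Section III fixes the model. Section IV proves the upper bounds. Section V contains the lower bound and the counterexamples, and Section VI concludes.

## II. Related Works

**Fixed confidence:** We use the successive elimination scheme of Even-Dar *et al.* [2] and the dyadic division of time that goes back to Darling and Robbins [3]. Farrell [4] showed that an unknown gap costs an iterated logarithm, and Chen and Li [5] simplified his proof. Our Proposition 1 is a qualitative form of their result. For ordinary Gaussian bandits, the sharp cost of unknown gaps was recently determined in [6], [7], using more elaborate algorithms.

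The change-of-measure inequality is due to Kaufmann *et al.* [8]. The simplest proof we know of, by Garivier *et al.* [9], combines the chain rule with data processing. We apply the Donsker–Varadhan variational idea directly at the stopping time.

**Fixed budget:** Xia *et al.* [10] studied the ratio objective in this setting and introduced the gap $\xi_i$ used in [1] and here.

The closest arguments to ours are those of [1] and the ratio estimate of Cayci *et al.* [11, Proposition 2]. Both control reward and cost separately and must keep denominators away from zero. Lemma 1 needs neither step. Replacing a ratio by a linear form is an old idea of Fieller [12]. Our contribution is to choose the form so that it recovers $\xi_i$ exactly. In Lemma 3 we compare divergences through second derivatives, a standard method (see Taneja [13]).

## III. Problem Formulation

There are $K\ge2$ arms. Arm $i$ has a sequence of i.i.d. reward-cost pairs in $[0,1]^2$ with mean $z_i=(\mu_i,c_i)\in(0,1)^2$. The sequences are independent, and a pull reveals the next pair. We write $\hat z_{i,t}$ for the average of the first $t$ pairs of arm $i$, whether or not they are ever revealed. Unknown to the player, arm 1 is the unique maximizer of $\mu_i/c_i$.

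The *sample complexity* $\tau$ is the total number of pulls. As in [1], the upper bounds concern an event of probability at least $1-\delta$, and the lower bound concerns $\mathbb E[\tau]$. The upper bounds allow the reward and cost of a pull to be dependent.

For $a,b\in[0,1]^2$, put $|a|=a_1+a_2$ and
$$g(a,b)=\frac{a_1b_2-a_2b_1}{|a|+|b|},\qquad g(0,0)=0.$$
The gaps and the hardness of [1] are then
$$\xi_i=g(z_1,z_i)\in(0,\tfrac12]\quad(i\ge2),\qquad \xi_1=\min_{i\ge2}\xi_i,\qquad H_1=\sum_{i=1}^K\xi_i^{-2}.$$

## IV. Algorithm Design

### A. Preliminaries

We use the maximal form of Hoeffding's inequality [14]. If $\bar Y_t$ are the running means of i.i.d. variables with mean $y$ and values in an interval of length one, then for $x>0$,
$$\mathbb P(\exists t\ge n:\ \bar Y_t\le y-x)\le e^{-2nx^2}.\tag{1}$$
This is Ville's inequality for Hoeffding's supermartingale $\exp(4xt(y-\bar Y_t)-2tx^2)$.

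**Lemma 1:** *For $i\ge2$, $n\ge1$ and $x>0$,*
$$\mathbb P\big(\exists s,t\ge n:\ g(\hat z_{1,s},\hat z_{i,t})\le\xi_i-x\big)\le2e^{-2nx^2}.$$

*Proof:* Let $f(a)=p|a|-a_2$, where $p=(c_1+c_i)/(|z_1|+|z_i|)$. This linear form maps $[0,1]^2$ into $[p-1,p]$. Expanding the numerator shows that
$$g(a,b)=\frac{|b|f(a)-|a|f(b)}{|a|+|b|}\ \ge\ \min\{f(a),-f(b)\}.\tag{2}$$
The bound on $g$ also holds for $a=b=0$. The choice of $p$ gives $f(z_1)=-f(z_i)$, and by the identity in (2) both equal $\xi_i$. Now apply (1) to the running means $f(\hat z_{1,s})$ and $-f(\hat z_{i,t})$. ∎

If $g(a,b)>0$, then $a_1,b_2>0$ and $a_1/a_2>b_1/b_2$, where a positive number divided by zero is $+\infty$. The value assigned to $0/0$ will not matter.

### B. Algorithm Design with Known Gaps

The genie-aided algorithm of [1] pulls arm $i$ exactly $\lceil\frac1{2\xi_i^2}\log\frac{2K}\delta\rceil$ times and returns the arm with the largest empirical ratio.

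**Theorem 1:** *This algorithm uses $O(H_1\log\frac{2K}\delta)$ pulls and returns arm 1 with probability at least $1-\delta$.*

*Proof:* Arm 1 is pulled at least as often as arm $i$. By Lemma 1 with $x=\xi_i$, it fails to beat arm $i$ with probability at most $\delta/K$. ∎

### C. Algorithm Design with Unknown Gaps

In round $t$, SEUG pulls every active arm once and selects a *leader*, an active arm of largest empirical ratio. Let $a$ be the leader's empirical mean. An arm with empirical mean $b$ is discarded when
$$a_1>r_t,\qquad b_2>r_t,\qquad \frac{a_1-r_t}{a_2+r_t}>\frac{b_1+r_t}{b_2-r_t}.\tag{3}$$
The last active arm is returned. The published radius, called $2\beta_t$ in [1], is $r_t=\sqrt{(2/t)\log M}$ with $M=4K/\delta$.

Since $g(a,b)\le\min\{a_1,b_2\}$, cross-multiplication shows that (3) is equivalent to
$$g(a,b)>r_t.$$

Besides this *leader rule*, we consider the *all-pairs rule*, in which any active arm may play the role of $a$. We analyze both with the decreasing radius
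$$r_t=\sqrt{\tfrac2t\log\max\{M,\log_2 2t\}},\tag{4}$$
which equals the published radius for all $t\le2^{M-1}$. Let $t_i$ be the first $t$ with $r_t\le\xi_i/2$. Thus $t_1=\max_{i\ge2}t_i$.

**Theorem 2:** *For every instance and every $\delta\in(0,1)$, there is an event $\mathcal E$ of probability at least $1-\delta$ on which both rules return arm 1. Moreover:*

*(a) The all-pairs rule satisfies, on $\mathcal E$,*
$$\tau\le\sum_{i=1}^K t_i\le17\sum_{i=1}^K\xi_i^{-2}\log\Big(\frac{4K}\delta+\log_2\xi_i^{-2}\Big).$$

*(b) The leader rule satisfies $\tau\le Kt_1$ on $\mathcal E$, and $\mathbb E[\tau\mathbf 1_{\mathcal E}]\le\sum_it_i+KH_1$.*

*(c) All of this also holds with the published radius whenever*
$$\lceil8\xi_1^{-2}\log M\rceil\le2^{M-1}.\tag{5}$$
*In that case $\sum_it_i\le9H_1\log\frac{4K}\delta$.*

*Proof:* Write $G_{i,t}=g(\hat z_{1,t},\hat z_{i,t})$ and define
$$\mathcal E=\{G_{i,t}>\xi_i-r_t\text{ for all }i\ge2,\ t\ge1\}.$$

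*Step 1: The event is likely.* For $2^{k-1}\le t<2^k$ we have $r_t^2\ge2^{1-k}\log\max\{M,k\}$. Applying Lemma 1 with $n=2^{k-1}$ to each such block gives
$$\mathbb P(\mathcal E^c)\le2K\sum_{k\ge1}\max\{M,k\}^{-2}\le2K\int_0^\infty\max\{M,u\}^{-2}\,du=\frac{4K}M=\delta.$$

*Step 2: The run on the event.* On $\mathcal E$ we have $g(\hat z_{i,t},\hat z_{1,t})=-G_{i,t}<r_t$, so arm 1 is never discarded. For $t\ge t_i$ we have $G_{i,t}>r_t$, so the all-pairs rule discards arm $i$ by round $t_i$. If the leader rule reaches round $t_1$, then arm 1 leads in that round and discards all remaining arms.

*Step 3: The stated counts.* For (a), put $v=\xi_i^{-2}$, $u=\log(M+\log_2v)\ge\log10$ and $t=\lceil16uv\rceil\le17uv$. Then
$$\log_22t\le\log_2v+6+u\le2e^u\le e^{2u}.$$
Hence $r_t^2\le4u/t\le\xi_i^2/4$, so $t_i\le17uv$.

For (b), let $N$ be the first round from which all the $G_{i,t}$ stay positive. On $\mathcal E$, arm 1 leads from round $N$ on, so each arm $i$ is pulled at most $\max\{t_i,N\}$ times. By Lemma 1,
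$$\mathbb E[N]\le1+\sum_{i\ge2}\sum_{n\ge1}2e^{-2n\xi_i^2}\le1+\sum_{i\ge2}\xi_i^{-2}\le H_1.$$

For (c), condition (5) gives $t_i=\lceil8\xi_i^{-2}\log M\rceil$. On $\mathcal E$ the run therefore ends before the two radii differ. ∎

**Remark 1.** For a fixed instance, (5) holds for all sufficiently small $\delta$. The unmodified SEUG then has the guarantee claimed in [1], with constant at most $9K$ on $\mathcal E$. Once $\log M\ge K$, it also satisfies $\mathbb E[\tau\mathbf 1_{\mathcal E}]\le10H_1\log\frac{4K}\delta$. Condition (5) is mild: for $K=10$ and $\delta=0.1$, it holds whenever $\xi_1\ge10^{-59}$. Section V-B shows that neither the condition nor the dependence on $K$ can simply be dropped.

The variant SEUG-V of [1] uses the leader rule from round 2 on, but gives each of the four coordinates in (3) its own radius
$$2\sqrt{\frac{\ell V}t}+\frac{14\ell}{3(t-1)},\qquad \ell=\log\frac{2K}\delta,\tag{6}$$
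where $V\le\frac12$ is that coordinate's unbiased sample variance. We use the empirical Bernstein inequality [15, Theorem 4]: the average of $t\ge2$ i.i.d. variables in $[0,1]$ misses their mean by more than (6), in a specified direction, with probability at most $2e^{-2\ell}$.

**Theorem 3:** *Let $T=\lceil32\ell/\xi_1^2\rceil$. If $T\le K/\delta$, then with probability at least $1-\delta$, SEUG-V returns arm 1 within $KT$ pulls.*

*Proof:* Arm 1 can be discarded only if its own optimistic ratio is too low or another arm's pessimistic ratio is too high. In each round, this requires one of $2K$ one-sided bounds to fail.

By Lemma 1, all $G_{i,T}$ exceed $\xi_1/2$ except with probability $2Ke^{-16\ell}$. At $t=T$ every radius (6) is at most $\xi_1/2$, so arm 1, if active, then leads and discards all remaining arms. The total failure probability is at most $4KTe^{-2\ell}=T\delta^2/K\le\delta$. ∎

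**Remark 2.** The bound printed in [1, Theorem 3] grows like $\ell^2$, so Theorem 3 implies it for each fixed instance and all small $\delta$. We do not quantify the benefit of small variances.

## V. Lower Bound of Sample Complexity

For the lower bound, rewards and costs are independent Bernoulli variables. Let
$$\mathrm D(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.$$
For pairs, $\mathrm D$ denotes the sum over the two coordinates.

Fix $\delta\in(0,\frac12]$ and an algorithm that returns the best arm with probability at least $1-\delta$ on every Bernoulli instance with a unique best arm. Let $n_i$ be its expected number of pulls of arm $i$ on the given instance $z$, and put $d=\mathrm D(1-\delta\|\delta)$. We assume $\mathbb E[\tau]<\infty$, since otherwise there is nothing to prove.

### A. A Fundamental Lower Bound

**Lemma 2:** *If arm 1 is not the unique best arm of an instance $z'$, then $\sum_in_i\mathrm D(z_i\|z_i')\ge d$.*

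*Proof:* By continuity, we may assume that $z'$ has distinct ratios and that arm 1 is not its best arm. Let $\Lambda$ be the log-likelihood ratio of $z$ to $z'$ at stopping. Its increments are bounded, so Wald's identity gives $\mathbb E[\Lambda]=\sum_in_i\mathrm D(z_i\|z_i')$.

Put $q=(1-\delta)/\delta\ge1$. Let $W=q$ if arm 1 is returned, and $W=1/q$ otherwise. Then
$$\mathbb E[We^{-\Lambda}]=\mathbb E_{z'}[W\mathbf 1_{\tau<\infty}]\le\delta q+(1-\delta)/q=1.$$
Jensen's inequality yields $\mathbb E[\Lambda]\ge\mathbb E[\log W]\ge(1-2\delta)\log q=d$. ∎

The next lemma is needed only for the term belonging to the best arm.

**Lemma 3:** *Let $a,b\in(0,1)^2$, and write $\rho=a_1/a_2$ and $b=(\mu,c)$. If $\rho c<1$ and $\mu/\rho<1$, there are $a',b'\in(0,1)^2$ with equal ratios such that*
$$\mathrm D(a\|a')+\mathrm D(b\|b')\le\tfrac14\big[\mathrm D(\mu\|\rho c)+\mathrm D(c\|\mu/\rho)\big].$$

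*Proof:* For $0<\lambda\le1$ and $w>0$,
$$\mathrm D(\lambda p\|\lambda q)\le\lambda\mathrm D(p\|q),\qquad \mathrm D\Big(p\,\Big\|\,\frac{wp+q}{w+1}\Big)\le\frac{\mathrm D(q\|p)}{4w}.\tag{7}$$
The first inequality is joint convexity. In the second, both sides and their $q$-derivatives vanish at $q=p$. By AM–GM, their second derivatives satisfy
$$\frac p{(wp+q)^2}+\frac{1-p}{(w(1-p)+1-q)^2}\le\frac1{4wq}+\frac1{4w(1-q)}.$$

The lemma is symmetric in the two coordinates, so assume $\rho\le1$. Put $m=\rho(\mu+c)/(1+\rho)$, which lies between $\mu$ and $\rho c$. In the probability vector $(\rho c,\ \rho(1-c),\ 1-\rho)$, change the first entry to $m$ and rescale the other two by a common factor to keep total mass one. Write the result as $(\rho'c',\ \rho'(1-c'),\ 1-\rho')$, with $\rho'\in(0,1]$ and $c'\in(0,1)$. Computing the divergence between these vectors in two ways gives
$$\mathrm D(\rho c\|m)=\mathrm D(\rho\|\rho')+\rho\,\mathrm D(c\|c').$$

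Take $a'=(\rho'a_2,a_2)$ and $b'=(m,c')$, both of ratio $\rho'$. By (7), with $w=1/\rho$ and $w=\rho$ in the third line,
$$\begin{aligned}\mathrm D(a\|a')+\mathrm D(b\|b')&\le\mathrm D(\rho\|\rho')+\mathrm D(c\|c')+\mathrm D(\mu\|m)\\&\le\rho^{-1}\mathrm D(\rho c\|m)+\mathrm D(\mu\|m)\\&\le\tfrac14\mathrm D(\mu\|\rho c)+\tfrac1{4\rho}\mathrm D(\rho c\|\mu)\\&\le\tfrac14\mathrm D(\mu\|\rho c)+\tfrac14\mathrm D(c\|\mu/\rho).\qquad\blacksquare\end{aligned}$$

Following [1], for $j\ge2$ define
$$\epsilon_j(\gamma)=\frac{\mu_1c_j-\mu_jc_1}{\gamma\mu_1+c_1},\qquad \mathrm D_j^*=\sup_\gamma\big\{\mathrm D(\mu_j\|\mu_j+\epsilon_j(\gamma))+\mathrm D(c_j\|c_j-\gamma\epsilon_j(\gamma))\big\},$$
where $\gamma\ge0$ ranges over the values that keep both new means in $(0,1)$. Set $\mathrm D_1^*=\min_{j\ge2}\mathrm D_j^*$, and read $1/\infty$ as $0$.

**Theorem 4:** *Every algorithm as above satisfies*
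$$\mathbb E[\tau]\ge\sum_{j=1}^K\frac{\mathrm D(1-\delta\|\delta)}{\mathrm D_j^*}.$$

*Proof:* Let $\rho=\mu_1/c_1$ and $j\ge2$. Sending $\gamma\to\infty$ shows that $\mathrm D_j^*\ge\mathrm D(c_j\|\mu_j/\rho)$. Lowering $c_j$ to $\mu_j/\rho$ ties arms $1$ and $j$, so Lemma 2 gives
$$n_j\ge\frac d{\mathrm D(c_j\|\mu_j/\rho)}\ge\frac d{\mathrm D_j^*}.\tag{8}$$

Now choose $j\ge2$ with $\mathrm D_j^*=\mathrm D_1^*$. If this value is infinite, the claimed bound is zero. Otherwise $\rho c_j<1$, since if $\rho c_j\ge1$ then $\mu_j+\epsilon_j(\gamma)$ can approach $1$. Thus $\gamma=0$ is admissible, and $\mathrm D_j^*\ge\mathrm D(\mu_j\|\rho c_j)$.

By Lemma 3, arms $1$ and $j$ can be tied at total divergence at most $\mathrm D_j^*/2$. Lemma 2 then gives
$$n_1+n_j\ge\frac{2d}{\mathrm D_j^*}=\frac d{\mathrm D_1^*}+\frac d{\mathrm D_j^*}.$$
Add (8) for the remaining arms. ∎

**Remark 3.** Since $d\sim\log\frac1\delta$, inequality (8) alone shows that the upper bounds have the optimal order in $\delta$. The restriction $\delta\le\frac12$ is necessary: for larger $\delta$ and two arms, a coin toss meets the confidence requirement with no pulls.

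### B. Discussions

The union bound in [1, Eq. (10)] over $T$ rounds evaluates to $T\delta$ rather than $\delta$. That proof also treats arm 1 as the leader. Both points affect the truth of the statement.

**Proposition 1:** *For every algorithm and every $C>0$, the infimum over two-armed Bernoulli instances of*
$$\mathbb P(\text{the best arm is returned and }\tau\le CH_1)$$
*is at most $\frac12$.*

*Proof:* Under $\mathbb P_\epsilon$, let one fixed arm have mean reward $\frac12+\epsilon$, and let the other three means be $\frac12$. For $0<|\epsilon|<\frac12$ we have $H_1\le50/\epsilon^2$. Under $\mathbb P_0$, one of the arms is returned with probability at most $\frac12$. Let $A$ be the event that it is returned, and choose the sign of $\epsilon$ to make it best.

Put $n=\lfloor50C/\epsilon^2\rfloor$. The likelihood ratio of the first $n$ perturbed rewards has second moment $(1+4\epsilon^2)^n\le e^{200C}$ under $\mathbb P_0$. By Cauchy–Schwarz, for every $m$,
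$$\mathbb P_\epsilon(A,\tau\le n)\le\mathbb P_\epsilon(A,\tau\le m)+e^{100C}\,\mathbb P_0(m<\tau<\infty)^{1/2}.$$
Let $\epsilon\to0$ and then $m\to\infty$. ∎

For $K=2$ and $C\ge8\log M$, Lemma 1 shows that the published SEUG stops within $(C+1)H_1$ pulls except with probability $2e^{-C/2}$. Applying Proposition 1 and letting $C\to\infty$, its worst-case error probability is at least $\frac12$, whatever $\delta$ is.

**Proposition 2:** *For arbitrarily large $K$ there is an instance with $H_1\le96K$ on which the leader rule, with either radius, makes at least $K^{3/2}/4$ pulls with probability at least $\frac12$.*

*Proof:* For an integer $T\ge1$, put $\epsilon=1/(4T)$ and $K=\epsilon^{-2}$. Arm 1 always yields $(\frac12,\frac12)$, and arms $3,\dots,K$ always yield $(\frac14,\frac34)$. Arm 2 has reward $\epsilon$. Its cost is $1$ with probability $2\epsilon$ and is $\epsilon/2$ otherwise. Then $\xi_2\ge\epsilon/4$ and $\xi_i=\frac18$ for $i\ge3$, so $H_1\le96K$.

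With probability at least $1-2\epsilon T=\frac12$, the first $T$ costs of arm 2 all equal $\epsilon/2$. Arm 2 then leads for $T$ rounds. It discards nothing, because $g(\hat z_{2,t},\cdot)\le\epsilon<r_t$. Hence $\tau\ge KT$. ∎

Arbitrarily small perturbations make the ratios distinct and the variances positive without affecting this argument. For fixed $\delta<\frac12$ and large $K$, these instances satisfy (5), while $H_1\log M=O(K\log K)$. So even under (5), the leader rule does not meet the high-probability bound with an absolute constant, whereas the all-pairs rule does.

## VI. Conclusion

Identity (2) reduces the comparison of two empirical ratios to Hoeffding's inequality for two sample means. This gives the elimination guarantee of [1] under the explicit condition (5), and an amended guarantee for every instance and confidence level. The lower bound of [1] holds as printed for $\delta\le\frac12$. We have not determined the exact range of gaps for which the unmodified SEUG is correct.

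## References

[1] Z. Qin, X. Gan, J. Liu, H. Wu, H. Jin and L. Fu, "Exploring best arm with top reward-cost ratio in stochastic bandits", in INFOCOM 2020.

[2] E. Even-Dar, S. Mannor and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems", *JMLR*, vol. 7, 2006.

[3] D. A. Darling and H. Robbins, "Iterated logarithm inequalities", *PNAS*, vol. 57, 1967.

[4] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests", *Ann. Math. Statist.*, vol. 35, 1964.

[5] L. Chen and J. Li, "On the optimal sample complexity for best arm identification", arXiv:1511.03774, 2015.

[6] P. M. Aronow, N. Kallus and P. Lopatto, "A positive resolution of the gap-entropy conjecture", arXiv:2609.10529, 2026.

[7] J. Yao, J. Zhao and X. Zhou, "Gap entropy and almost instance-wise optimal best-arm identification", arXiv:2609.13703, 2026.

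[8] E. Kaufmann, O. Cappé and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models", *JMLR*, vol. 17, 2016.

[9] A. Garivier, P. Ménard and G. Stoltz, "Explore first, exploit next: the true shape of regret in bandit problems", arXiv:1602.07182, 2016.

[10] Y. Xia, T. Qin, N. Yu and T. Liu, "Best action selection in a stochastic environment", in AAMAS 2016.

[11] S. Cayci, A. Eryilmaz and R. Srikant, "Budget-constrained bandits over general cost and reward distributions", arXiv:2003.00365, 2020.

[12] E. C. Fieller, "Some problems in interval estimation", *J. Roy. Statist. Soc. B*, vol. 16, 1954.

[13] I. J. Taneja, "Bounds on non-symmetric divergence measures in terms of symmetric divergence measures", arXiv:math/0506256, 2005.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables", *J. Amer. Statist. Assoc.*, vol. 58, 1963.

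[15] A. Maurer and M. Pontil, "Empirical Bernstein bounds and sample variance penalization", in COLT 2009.
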